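\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage{times}
\usepackage[T1]{fontenc}

\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\sign}{sign}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\regret}[1]{\mathrm{Regret}_{#1}}
\newcommand{\pred}[1]{[\![ #1 ]\!]}

\title{Uniqueness of Linear Loss via a Fair Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Van Rooyen, Menon and Williamson showed that linear loss is essentially the only convex loss whose ordering of distributions survives symmetric label noise. Their argument passes through noise-corrected losses and the uniqueness theorem for expected utility. We give a proof of a few lines that uses neither. A label decided by a fair coin is unaffected by noise, and this lets us write down a single tie that noise breaks. The proof also identifies a degenerate case missing from the original statement, and carries over to label conditional noise and to many classes.
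\end{abstract}

\section{Introduction}

Given a sample $\{(x_i,y_i)\}_{i=1}^n$ and a kernel $K$, the mean classifier labels an instance $x$ by the sign of $\sum_i y_i K(x_i,x)$. It is obtained by minimizing the \emph{linear loss},
$$
\ell(y,v) = 1 - yv,
$$
over a ball in feature space. The central theorem of van Rooyen, Menon and Williamson \citep[Theorem 16]{source} singles out this loss: up to scale and label-dependent offsets, no other calibrated convex loss ranks distributions in the same way before and after their labels are flipped at random.

The difficulty lies in one implication, that such robustness forces the \emph{symmetry} condition,
\begin{equation}\label{eq:symmetric}
\ell(1,v) + \ell(-1,v) = C \quad \text{for some constant $C$ and all } v \in \RR.
\end{equation}
The proofs we know of \citep{source,unhinged} compare $\ell$ with a second, noise-corrected loss by means of utility theory. We instead exhibit two distributions that have equal risk before noise and unequal risk after it. The paper proceeds as follows:

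\begin{itemize}
\item We characterize all robust losses, using one tie between distributions with at most three atoms (Theorem \ref{thm:characterization}). This is the new step.
\item We deduce the uniqueness of linear loss, including the claim about calibration (Theorem \ref{thm:uniqueness}).
\item We apply the same tie to label conditional and multiclass noise (Section \ref{sec:beyond}).
\item We set out which parts of the earlier proofs are removed and which are retained (Section \ref{sec:comparison}).
\end{itemize}
The proofs appear in Appendix \ref{sec:proofs}. None of them relies on a cited result.

\section{Background Ideas}

Let $Y = \{-1,1\}$. A \emph{loss} is a measurable function $\ell : Y \times \RR \to \RR$ of a label and a score, and is called \emph{convex} if it is convex in the score. We call $\ell$ \emph{symmetric} if it satisfies (\ref{eq:symmetric}), and \emph{label blind} if $\ell(1,v) = \ell(-1,v)$ for every $v$.

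\subsection{Risk and Label Noise}

The \emph{risk} of a distribution $Q$ on $\RR \times Y$ is,
$$
R(Q) := \EE_{(v,y) \sim Q}\, \ell(y,v).
$$
Throughout, $Q$ ranges over the distributions under which $\ell(1,v)$ and $\ell(-1,v)$ are integrable. Write $Q_\sigma$ for the result of flipping the label independently with probability $\sigma$.

\begin{definition}[{\citep[Definition 12]{source}}]\label{def:robust}
The loss $\ell$ is \emph{robust} if,
$$
R(Q) \leq R(Q') \iff R(Q_\sigma) \leq R(Q'_\sigma),
$$
for every pair $Q, Q'$ and every $\sigma \in [0,\frac{1}{2})$.
\end{definition}
Applying this to both $(Q,Q')$ and $(Q',Q)$ shows that, for a robust loss, noise \emph{preserves ties}.

\subsection{Classification Calibration}\label{sec:calibration}

Let $P$ be a distribution on $X \times Y$, for an instance space $X$. A \emph{classifier} is a measurable $f : X \to [-1,1]$. Linear loss is unbounded below, and this restriction on scores is the one under which \citep[Section 3]{source} asserts its calibration. The predicted label is $\sign f(x)$, where $\sign 0 := 1$.\footnote{In \citep{source} a zero score counts as an error for both labels. Under that convention the calibration claim for linear loss fails, precisely for those $P$ with $P(y=1 \mid x) = \frac{1}{2}$ on a set of positive probability. See Appendix \ref{sec:zero}.}

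Let $\regret{\ell}(P,f)$ be the excess of $\EE_P\, \ell(y,f(x))$ over its infimum across classifiers, and let $\regret{01}(P,f)$ be the corresponding excess of the error probability $P(\sign f(x) \neq y)$.

\begin{definition}[\citep{bjm}]
The loss $\ell$ is \emph{classification calibrated} if $\regret{\ell}(P,f_n) \to 0$ implies $\regret{01}(P,f_n) \to 0$, for every $P$ and every sequence of classifiers $f_n$.
\end{definition}

\section{Why a Fair Coin?}\label{sec:coin}

Let $U_v$ be the distribution whose score is $v$ and whose label is decided by a fair coin. Its risk is,
$$
s(v) := R(U_v) = \tfrac{1}{2}\big(\ell(1,v) + \ell(-1,v)\big),
$$
so $\ell$ is symmetric exactly when $s$ is constant. Moreover, \emph{noise leaves $U_v$ unchanged}. These distributions are therefore fixed reference points against which the effect of noise can be measured.

Take for example the hinge loss $\max(0, 1 - yv)$, and write $\delta_{(v,y)}$ for a point mass. The risks of $\delta_{(1,1)}$, $U_1$ and $U_3$ are $0$, $1$ and $2$. Hence,
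$$
U_1 \quad \text{ties with} \quad \tfrac{1}{2}\delta_{(1,1)} + \tfrac{1}{2} U_3.
$$
Noise acts only on the point mass. The risk on the left stays at $1$ while the risk on the right becomes $1 + \sigma$, so hinge loss is not robust. Our proof consists of the observation that this example can be reproduced for \emph{any} loss that is neither symmetric nor label blind.

\section{The Robust Losses}

\subsection{Robustness Under Symmetric Label Noise}

\begin{theorem}[Characterization of Robustness]\label{thm:characterization}
A loss is robust if and only if it is symmetric or label blind.
\end{theorem}
This contains Theorem 15 of \citep{source}, which assumes $\ell(1,v) \neq \ell(-1,v)$ at every score. Linear loss itself violates that assumption at $v = 0$, although the proof given there needs it at only one score. Adding convexity gives the main theorem.

\begin{theorem}[Uniqueness of Linear Loss]\label{thm:uniqueness}
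A loss is convex and robust if and only if it has one of the forms,
\begin{enumerate}
\item[(a)] $\ell(y,v) = \lambda y v + g(y)$, with $\lambda \in \RR$ and $g : Y \to \RR$;
\item[(b)] $\ell(y,v) = h(v)$, with $h : \RR \to \RR$ convex.
\end{enumerate}
A loss of form (a) is classification calibrated if and only if $\lambda < 0$. No loss of form (b) is classification calibrated.
\end{theorem}
Theorem 16 of \citep{source} lists only (a), since label blind losses are set aside as pathological in the proof of their Theorem 15. Case (b) cannot be dropped: $\ell(y,v) = v^2$ is convex and robust, and is not of form (a). For every loss that depends on the label at all, Theorem \ref{thm:uniqueness} is their statement. In particular, the losses that are convex, robust and calibrated are exactly $\lambda y v + g(y)$ with $\lambda < 0$.

\subsection{Beyond the Fair Coin}\label{sec:beyond}

In this subsection only, let $Y$ be any finite set and let the scores lie in any measurable space. Fix $\rho \in (0,1)$ and a distribution $\pi$ that gives every label positive probability. \emph{Resampling noise} replaces the label, with probability $\rho$, by an independent draw from $\pi$.

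\begin{theorem}\label{thm:resampling}
Resampling noise preserves the ordering of distributions by risk if and only if $\sum_{y} \pi(y) \ell(y,v)$ is constant in $v$, or $\ell$ does not depend on the label.
\end{theorem}
Flipping the labels $\pm 1$ with probabilities $\sigma_\pm > 0$, where $\sigma_+ + \sigma_- < 1$, is the case $\rho = \sigma_+ + \sigma_-$ and $\pi(\pm 1) = \sigma_\mp / \rho$. The condition then says that $\sigma_- \ell(1,v) + \sigma_+ \ell(-1,v)$ is constant, which is the sufficient condition of \citep[Theorem 17]{source}. Uniform $\pi$ gives the multiclass sufficient condition of \citep{gks}. Label blind losses aside, both conditions are thus also necessary for the ordering to be preserved.

\subsection{Comparisons with Previous Work}\label{sec:comparison}

\subsubsection{Corrected Losses and Utility Theory}

The route from robustness to symmetry in \citep{source} has three stages. First, the corrected loss $\ell_\sigma$ of \citep{natarajan} is introduced. Second, robustness is shown to be equivalent to $\ell$ and $\ell_\sigma$ inducing the same order (their Theorem 14). This uses a further auxiliary loss, the inverse of the noise matrix, and the theorem that two utilities inducing the same order on distributions are positive affine transforms of each other, quoted from \citep[Section 7.9]{degroot}. Third, that theorem is applied again to get $\ell_\sigma = \alpha \ell + \beta$, and the resulting equations are solved by cases on $\alpha$ (their Theorem 15).

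The companion paper \citep[Proposition 3]{unhinged} treats a variant of Definition \ref{def:robust}, in which randomized classifiers are compared on a common distribution. It too works through the corrected loss and a comparison of utilities.

The first paragraph of Appendix \ref{sec:proof-characterization} replaces all three stages. Matching an intermediate value by a mixture of a better and a worse outcome is a classical device of von Neumann and Morgenstern \citep{vnm}, and we borrow it. We do not reprove their uniqueness theorem, as no second loss and no affine relation ever appear. Our contribution is to choose two of the three outcomes to be fixed by noise, after which one mixture finishes the argument.

\subsubsection{Symmetric Losses}

The remaining steps were already short. We repeat them for completeness and claim no credit for them. The sufficiency of symmetry is the calculation of Ghosh, Manwani and Sastry \citep[Theorem 1]{gms}. This extends \citep{ms}, where counterexamples for several particular convex losses can also be found. The observation that a convex symmetric loss is affine is from \citep{source,unhinged}, and the regret bound we use for calibration is the standard one, see \citep{bjm} and \citep[Lemma 3]{source}.

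The label average $s$ also appears in the loss decompositions of \citep{patrini} and \citep{paquin}. The latter proves a multiclass uniqueness theorem for linear loss, taking symmetry as a hypothesis.

\section{Conclusion}

A loss that depends on the label and is not symmetric always admits a tie that noise breaks. Together with the fact that a function both convex and concave is affine, this accounts for the special position of linear loss, and hence of the mean classifier.

\appendix

\section{Proofs of the Theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:characterization}}\label{sec:proof-characterization}

\begin{proof}
Suppose $\ell$ is neither label blind nor symmetric. Choose $u$ with $\ell(1,u) \neq \ell(-1,u)$, and then $v$ with $s(v) \neq s(u)$. The numbers $\ell(\pm 1,u)$ lie on opposite sides of their average $s(u)$, so for one of the labels $y$, $s(u)$ lies strictly between $\ell(y,u)$ and $s(v)$. That is,
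$$
s(u) = p\, \ell(y,u) + (1-p)\, s(v) \quad \text{for some } p \in (0,1).
$$
This says that $U_u$ ties with $p\, \delta_{(u,y)} + (1-p)\, U_v$. Noise at any rate $\sigma \in (0,\frac{1}{2})$ fixes $U_u$ and $U_v$, but changes the risk of $\delta_{(u,y)}$ by $\sigma\big(\ell(-y,u) - \ell(y,u)\big) \neq 0$. The tie is broken, so $\ell$ is not robust.

Conversely, if $\ell$ is label blind then $R(Q_\sigma) = R(Q)$, and if $\ell$ is symmetric then,
$$
R(Q_\sigma) = (1-\sigma) R(Q) + \sigma\big(C - R(Q)\big) = (1-2\sigma) R(Q) + \sigma C.
$$
In both cases the order is preserved.
\end{proof}

\subsection{Proof of Theorem \ref{thm:uniqueness}}

\begin{proof}
Losses of form (a) are symmetric and those of form (b) are label blind. Both are convex, and both are robust by Theorem \ref{thm:characterization}. Conversely, let $\ell$ be convex and robust but not of form (b). By Theorem \ref{thm:characterization}, $\ell(1,\cdot) = C - \ell(-1,\cdot)$. This function is both convex and concave, so $\ell(1,v) = \lambda v + b$ and $\ell(-1,v) = -\lambda v + C - b$ for some $\lambda, b \in \RR$. This is form (a).

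For calibration, first take form (a) with $\lambda < 0$, and let $m(x) = \EE[y \mid x]$. The expected loss of $f$ is $\lambda \EE[mf] + \EE\, g(y)$ and its error probability is $\frac{1}{2}(1 - \EE[m \sign f])$. Both are minimized by $f = \sign m$. Writing $\pred{\cdot}$ for an indicator,
\begin{align*}
\regret{\ell}(P,f) &= |\lambda|\, \EE\big[\,|m| - mf\,\big] \\
&\geq |\lambda|\, \EE\big[\,|m|\, \pred{\sign f \neq \sign m}\,\big] = |\lambda|\, \regret{01}(P,f),
\end{align*}
because $mf \leq |m|$ everywhere and $mf \leq 0$ where the signs differ. So $\ell$ is calibrated.

In each remaining case there is a constant label for which some constant classifier minimizes the loss and is always wrong. For (a) with $\lambda \geq 0$, take $y \equiv 1$ and $f \equiv -1$. For (b), let $v_0$ minimize the continuous function $h$ on $[-1,1]$, and take $y \equiv -\sign v_0$ and $f \equiv v_0$. Then $\regret{\ell}(P,f) = 0$ while $\regret{01}(P,f) = 1$.
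\end{proof}

\subsection{Proof of Theorem \ref{thm:resampling}}

\begin{proof}
Let $U_v$ now draw its label from $\pi$, so that $s(v) = \sum_y \pi(y) \ell(y,v)$. Suppose neither condition holds. Choose $u$ with $\ell(\cdot,u)$ nonconstant, and $v$ with $s(v) \neq s(u)$. As $\pi$ has full support, $\ell(\cdot,u)$ takes values strictly on both sides of its mean $s(u)$. We therefore obtain the tie of Appendix \ref{sec:proof-characterization}, with $\ell(y,u) \neq s(u)$. Noise fixes $U_u$ and $U_v$ and changes the risk of $\delta_{(u,y)}$ by $\rho\big(s(u) - \ell(y,u)\big) \neq 0$, which breaks the tie.

Conversely, the noisy risk of $Q$ is $(1-\rho) R(Q) + \rho\, \EE_Q\, s(v)$. This is a strictly increasing function of $R(Q)$ if $s$ is constant, and equals $R(Q)$ if $\ell$ does not depend on the label.
\end{proof}

\section{A Remark on Zero Scores}\label{sec:zero}

This appendix justifies the footnote of Section \ref{sec:calibration}, and is not used in the proofs above. Suppose a zero score is counted as an error for both labels. The examples showing failure of calibration are unaffected, so take form (a) with $\lambda < 0$.

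The smallest error probability is unchanged, and that of $f$ grows by at most $P(f = 0)$. Since $|m| - mf = |m|$ where $f = 0$, for every $t > 0$,
$$
P(f = 0) \leq P(|m| \leq t) + \frac{\regret{\ell}(P,f)}{|\lambda|\, t}.
$$
If $P(m = 0) = 0$, letting first the regret and then $t$ tend to zero shows that the implication defining calibration still holds for $P$. If $P(m=0) > 0$ it fails. The classifier equal to $0$ on $\{m = 0\}$ and to $\sign m$ elsewhere has $\regret{\ell} = 0$, while its error probability exceeds the optimum by $\frac{1}{2} P(m = 0)$.

\end{document}
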